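# Linear and Quadratic Laws for Parallel Automated Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

An *Automated Market Maker* (AMM) prices each trade from the outcome of all earlier ones, so it runs on one thread. Sharding lifts this limit, but it divides the liquidity and relies on arbitrageurs to keep prices consistent. We ask how much parallelism is available to any contract that fills every order immediately, within a fee of the price of one undivided pool.

We answer this question in a model where transactions declare polylogarithmically many objects and may fall back to serial execution. Consider a long run of equal-sized trades in random directions, and let $k\ge1$ be the fee divided by the price impact of a trade. If traders choose which objects they use, as in sharding, the best speed-up is $k$. It remains $k$ if the blockchain chooses at random and the execution engine uses locks. But with random choices by the blockchain and a multi-version engine, the best speed-up is $k^2$.

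Our upper and lower bounds match up to factors polylogarithmic in the length of the run, and they extend to every symmetric distribution of independent trades. The contracts need neither arbitrageurs nor knowledge of the distribution. The results are asymptotic, and the contracts are not tuned for deployment.

## 1 Introduction

Parallel execution helps a blockchain only if its popular contracts can use it. AMMs are the standard obstacle, since every trade reads and changes the same reserves. Chen, Vaisman and Eyal [1] address this with SAMM, which divides a pool into independent *shards*. Its fee function keeps traders from splitting orders, and it achieves large measured gains in throughput.

SAMM's analysis assumes that arbitrageurs restore each shard's price after every trade. Its guarantees also require every trade to be small relative to a shard. With total reserve $R$, top fee rate $f$ and largest trade $q_{\max}$, this allows fewer than $fR/q_{\max}$ shards. Is this limit a feature of one design, or of market making itself? And which features of a blockchain could move it?

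We answer both questions in a model (§3) that allows arbitrary contract logic. A transaction consists of an order and a *route*, such as a shard number, and these determine the objects it reads and writes. A transaction may also *escalate* to exclusive access, at the cost of running alone. The contract must fill every order within a fee of the price of a reference pool, whose relative price impact per token is constant up to a fixed factor. We measure *depth*, the length of the longest chain of dependent transactions.

Let $a_t$ be the price impact of trade $t$ as a fraction of the fee, capped at 1. For independent orders from a symmetric distribution and polylogarithmic access lists, the optimal expected depth is as follows, up to polylogarithmic factors.

| | Locking engine | Multi-version engine |
|---|---|---|
| **Traders choose routes** | $1+\mathbb E\sum_t a_t$ | $1+\mathbb E\sum_t a_t$ |
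| **Blockchain draws routes** | $1+\mathbb E\sum_t a_t$ | $1+\mathbb E\sum_t a_t^2$ |

Three of the four platforms thus obey a *linear law*. It has the form of SAMM's limit, with the mean trade in place of the largest. The fourth obeys a *quadratic law*: Depth is governed by how often the price moves by one fee, and buys and sells that cancel are almost free.

Two contracts attain these bounds (§4). The quadratic one must overcome the following difficulty. To be safe, it must notice a burst of $k$ buys at once, so some transactions must see nearly all recent trades. But those transactions are trades too, and others must see them in turn. This appears to force a dependency every $k$ trades. We avoid it with a random hierarchy in which information moves only upward, carried by writes that do not read what they overwrite.

We then prove the matching lower bounds (§5). They cover every contract in the model, whatever it stores or computes.

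To summarize, we contribute (1) a model for comparing parallel AMMs at equal price quality, (2) a contract that attains the linear law with four objects per transaction, (3) a contract that attains the quadratic law, and (4) three lower bounds, which show that both contracts are nearly optimal and that the quadratic law needs both platform features.

## 2 Related Work

SAMM [1] is the closest work, and we take from it the problem and the incentive goals. Its shards may quote different prices until an arbitrageur acts, so it does not meet our security requirement. On the other hand, it needs no escalation and runs on existing platforms. Batch exchanges [2] obtain parallelism by giving up immediate execution. Lock-swaps [3] quote the worst price consistent with pending trades, and private prediction markets use a fee to cover a noisy inventory [4]. Our fee covers an inexact inventory in the same spirit. We know of no earlier lower bound on the parallelism of AMMs in terms of their price quality.

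Our multi-version engine abstracts Bohm [5] and Block-STM [6]. Partitioned counters [7] help when a counter is rarely read, whereas every trade needs the inventory. Commutative instructions [7] and deferred objects [8] move counter updates into the engine, which applies them in order at commit time. These keep a cheap serial step for every trade and lie outside our model.

The link between commutativity and freedom from conflicts is well known [9, 10], and our first lower bound is a quantitative use of it. Work on distributed counting [11] and predictive treaties [12] exploits the slow drift of a random walk to save coordination. That work concerns communication among sites, and it does not bound dependency chains among atomic transactions.

Our linear contract combines escrow limits [13] with combining trees [14]. Our quadratic contract borrows geometric ranks from skip lists [15] and random masks from superimposed codes [16].

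## 3 Model

**Participants.** Traders submit a *flow* of nonzero orders $q_1,\dots,q_T$, where $T\le2^\lambda$ for a positive integer $\lambda$. A positive order buys *token A* with *token B*, and a negative order sells it. The *inventory* $x_t=q_1+\dots+q_t$ is the net amount that the contract has sold. Liquidity providers are passive and share one position.

A flow is *adaptive* if each order may depend on the run so far. It is *balanced* if its sizes are fixed in advance and its signs are independent and uniform. Independent orders from a symmetric distribution are balanced once we condition on their sizes.

**Automated Market Makers.** The reference pool has marginal price $p(x)>0$ at inventory $x$, with
$$1/L\le(\ln p)'(x)\le\kappa/L\qquad\text{for all }x .$$
Here $L$ measures liquidity and $\kappa\ge1$ is a constant, on which our $O(\cdot)$ notation may depend. A constant-product pool agrees with such a curve, with $L=R/2$, while its reserve stays in $[R/\kappa,R]$.

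The pool values order $q$ at $C(x,q)=\left|\int_x^{x+q}p\right|$. A payment $G$ is *faithful* at $x$ if $C\le G\le e^fC$ for a buy, or $e^{-f}C\le G\le C$ for a sell. A run is faithful if each payment $G_t$ is faithful at $x_{t-1}$. Traders then pay at most the fee $f>0$, and liquidity providers collect at least what the fee-free pool would. Define
$$W=fL,\qquad a_t=\min\{1,|q_t|/W\},\qquad V_1=\sum_t a_t,\qquad V_2=\sum_t a_t^2 .$$

**Lemma 1.** *If one payment for an order $q$ is faithful at both $x$ and $x'$, then $|x-x'|\le W$.*

*Proof.* For $x'\ge x$ we have $C(x',q)\ge e^{(x'-x)/L}C(x,q)$. Faithfulness bounds the ratio of the two values by $e^f$. ∎

**System State and Progress.** A contract stores its state in *objects*. For each order $q$ it specifies a finite set of routes and a distribution on that set. A transaction is a pair $(q,r)$ of an order and a route. This pair alone determines a read set and a write set.

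From the pair and the values it reads, the transaction computes its payment and a value for every object in its write set. It need not read the objects it writes. It also decides whether to escalate, in which case it may read and change any object and revise its payment. Results are those of executing the transactions in order.

**Parallel Execution.** Let $s<t$. In a *locking* engine, $t$ depends on $s$ if the write set of one meets the read or write set of the other. In a *multi-version* engine, $t$ depends on $s$ if it reads an object that $s$ wrote last. In both, $t$ also depends on $s$ if either escalates.

The depth is the largest number of transactions in a dependency chain. We denote it by $D_{\rm lock}$ or $D_{\rm mv}$, so $D_{\rm mv}\le D_{\rm lock}$. The *speed-up* is $T/\mathbb ED$. With enough threads, an engine finishes in $O(D)$ steps: It assumes that nobody escalates, and discards the work that follows the first escalation.

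**Threat Model and Our Goal.** A contract is *secure with trader-chosen routes* if every sequence of at most $2^\lambda$ transactions is faithful.

Alternatively, the blockchain draws each route from the specified distribution, after the order and its position are fixed. A contract is *secure with drawn routes* if every fixed flow is faithful with probability at least $9/10$. The first notion implies the second. We seek secure contracts of least depth.

We abstract away token custody. Payments are credited to traders' own accounts, create no dependencies, and do not exhaust the reserves. Like [1], we ignore gas fees.

## 4 Two Parallel AMMs

Both contracts estimate the inventory and price orders from the estimate (§4.1). They differ in how they maintain it (§4.2, §4.3).

### 4.1 Structure and Trading Fee Design

Set $\varepsilon=W/(3\kappa)$. Every transaction reads a *header* object, which only escalations change. A *tracker* keeps in the header an estimate $\hat y_t$ of $x_t$. The header also holds a *quote* $y_t$. Both start at zero, and
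$$y_t=\max\{y_{t-1},\hat y_t\}\ \text{ after a buy},\qquad y_t=\min\{y_{t-1},\hat y_t\}\ \text{ after a sell}.$$
A transaction escalates if it has to change the quote. Its payment is
$$G_t=\int_0^{|q_t|}p\Big(y_{t-1}+\operatorname{sign}(q_t)\big(\varepsilon+\max\{\varepsilon,s\}\big)\Big)\,ds .$$

**Proposition 2.**
1. *If $|\hat y_t-x_t|\le\varepsilon$ for all $t$, the run is faithful.*
2. *Maintaining the quote at most doubles the number of escalations.*
3. *A payment does not depend on the transaction's route. An order of size at most $\varepsilon$ gains nothing from being split into consecutive orders in the same direction, whatever their routes.*

*Proof.* A buy raises the inventory. So $y_{t-1}\le x_{t-1}+\varepsilon$ and $|\hat y_t-x_t|\le\varepsilon$ imply $|y_t-x_t|\le\varepsilon$. Sells are symmetric, and by induction this bound always holds. For a buy, the argument of $p$ in $G_t$ therefore exceeds $x_{t-1}+s$ by an amount in $[0,3\varepsilon]$. This changes the price by a factor of at most $e^{3\varepsilon\kappa/L}=e^f$. Sells are again symmetric.

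The quote changes only by becoming equal to the estimate, so it changes at most once per change of the estimate.

Finally, $G_t$ does not involve the route. A buy of size at most $\varepsilon$ has unit price $p(y_{t-1}+2\varepsilon)$, and buys never lower the quote. Likewise, sells never raise it. ∎

Item 3 gives weak forms of the non-splitting and uniform-routing properties of [1]. They hold in every state, and the size limit refers to the whole pool.

### 4.2 The Tree Tracker

Set $u=\varepsilon/(128\lambda^2)$. An order has *class* $0$ if $|q|>u/2$. Otherwise its class is the largest $j\le\lambda$ with $|q|\le u2^{-j}$.

Orders of class 0 are added to one buffer object. If the buffer's absolute value then exceeds $\varepsilon/2$, the transaction escalates and moves its content to $\hat y$.

Each class $j\ge1$ has a complete binary tree of $n_j=2^j-1$ objects. It also has a *round* number $\rho$ in the header, initially 1. A node stores a visit count, its net deposits in the current and previous rounds, and a *certificate*, all stamped with round numbers.

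The route is a uniformly random node $v$ of the order's tree. The transaction reads the header, $v$ and the children of $v$, writes $v$, and proceeds as follows.

1. If this is among the first $32\lambda$ visits to $v$ in round $\rho$, deposit $q$ at $v$. Otherwise, escalate and add $q$ to $\hat y$.
2. If every child has a certificate for round $\rho$, give $v$ one. Its value is the sum of the children's values and of the deposits at $v$ in round $\rho-1$.
3. If $v$ is the root, is certified for round $\rho$, and has had at least $\lambda$ visits in this round, escalate. Add the certificate's value to $\hat y$ and start round $\rho+1$.

**Theorem 3.** *The tree contract is secure with trader-chosen routes, and each transaction accesses at most four objects. Consider an adaptive flow in which $A$ transactions choose their routes arbitrarily, based on the past, and the others sample them as specified. Then*
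$$\mathbb ED_{\rm lock}=O\big(\lambda^2\,\mathbb EV_1+\lambda\,\mathbb EA+\lambda\big).$$

*Proof Sketch.* Only two rounds of each class are missing from $\hat y$, and the visit limit bounds their volume. A round takes $O(\lambda n_j)$ random visits, and these form chains of length $O(\lambda)$. Appendix A gives the proof.

In this bound, an attacker who misroutes transactions to overload the contract adds only $O(\lambda)$ to the depth for each of them.

### 4.3 The Ladder Tracker

This tracker uses drawn routes. Set
$$b=4\lambda+10,\quad H=2\lambda+4,\quad m=\lceil eb^2(3\lambda+3)\rceil,\quad w_j=\frac{\varepsilon}{4(j+1)^2},\quad \theta_j=\frac{w_j}{b}.$$

**Routes.** A route has four independent parts, whose distribution does not depend on the order. The *tier* and the *rank* each equal $j$ with probability $\pi_j=2^{-j-1}$ for $0\le j<H$, and equal $H$ otherwise. The *identifier* is a uniform string of $3\lambda+3$ bits. The *mask* contains each of $1,\dots,m$ independently with probability $1/b$.

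The *type* of a transaction is its pair (tier, rank). A transaction with tier or rank $H$ touches only the header. Every other type has a *mailbox* of $m$ objects, initially empty.

**Totals.** For a transaction $t$ of tier $j$, let $z_t=q_t$ if $|q_t|\le\theta_j$, and $z_t=0$ otherwise. Let $X_j$ be the running sum of $z_t$ over tier $j$.

The *parent* of a transaction of type $(j,i)$ is the next transaction of type $(j,i+1)$. The *total* $S(t)$ is $z_t$ plus the totals of the children of $t$. A transaction cannot compute its own total, because it cannot see the previous transaction of its type. Those who read its mailbox will compute it.

**Operation.** The header holds a published value $Y_j$ for each tier, initially zero. A transaction $t$ of type $(j,i)$ proceeds as follows.

1. If $|q_t|>\theta_j$, escalate and add $q_t$ to $\hat y$.
2. *Post.* If $i\ge1$, read mailbox $(j,i-1)$. List in order the identifiers and totals of the last $b-1$ transactions of that type, or all of them if there are fewer. If $i=0$, the list is empty. Form a *record* consisting of the route, $z_t$ and the list. Write it, without reading, to the objects of mailbox $(j,i)$ named by the mask.
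3. *Audit.* If $j\ge1$, read all mailboxes of tier $j-1$ and compute $X_{j-1}$. If $|X_{j-1}-Y_{j-1}|>w_{j-1}$, escalate, add $X_{j-1}-Y_{j-1}$ to $\hat y$, and set $Y_{j-1}=X_{j-1}$.

Appendix B shows how to carry out the computations in steps 2 and 3. If one fails, the transaction uses an arbitrary default value.

Let $N$ be the largest number of disjoint intervals of consecutive orders that each change the inventory by at least $\varepsilon/18$ in absolute value. Thus $N$ counts price moves by a constant fraction of the fee.

**Theorem 4.** *With drawn routes, the ladder contract is faithful on every adaptive flow with probability at least $1-2^{-\lambda}$. Each transaction accesses $O(\lambda^4)$ objects, and*
$$\mathbb ED_{\rm mv}=O\big(\lambda^4\,\mathbb EV_2+\lambda^3\,\mathbb EN+\lambda^2\big).$$
*On a balanced flow, $\mathbb ED_{\rm mv}=O(\lambda^4(V_2+1))$.*

*Proof Sketch.* The pattern of overwritten masks reveals the latest records of a mailbox and their order. Two consecutive records determine a total, and the totals determine the exact sum of a tier. Between escalations, a transaction depends only on lexicographically smaller types, so chains have length at most $H^2$. Appendix B gives the proof.

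In both contracts an object holds $\lambda^{O(1)}$ numbers, and an escalation accesses nothing beyond the declared objects. Charging each transaction for the data it handles therefore changes the bounds only by a factor $\lambda^{O(1)}$.

## 5 Analysis of Optimality

We show that the linear law holds if traders choose routes (§5.1) or the engine uses locks (§5.2). We then show that the quadratic law cannot be improved (§5.3). These bounds allow unbounded objects and unbounded computation.

### 5.1 Trader-Chosen Routes

**Theorem 5.** *If a contract is secure with trader-chosen routes, every run has $D_{\rm mv}\ge V_1/2$.*

*Proof Sketch.* Given a set of independent transactions, an attacker can submit only its buys or only its sells without changing their payments. Lemma 1 then bounds the volume of the set. Appendix C gives the proof.

### 5.2 Locking Engines

With drawn routes, an attacker cannot select independent transactions. Under locking, a slight bias toward buying has nearly the same effect.

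**Theorem 6.** *Suppose a contract is secure with drawn routes and its read sets have at most $d\ge1$ objects. On independent orders from any one symmetric distribution,*
$$\mathbb ED_{\rm lock}=\Omega\big(\mathbb EV_1/(d\lambda)\big).$$

*Proof Sketch.* Low depth forces each object to be written rarely, so a transaction sees few recent trades. We turn a small fraction of the sells into buys. With positive probability this moves the inventory by more than $W$, causes no escalation, and leaves a payment unchanged. Appendix E gives the proof.

### 5.3 The Quadratic Limit

**Theorem 7.** *If a contract is secure with drawn routes, then on every balanced flow, $D_{\rm mv}=\Omega(V_2)$ with probability at least $4/5$.*

*Proof Sketch.* A transaction can learn about a trade without depending on it, because the absence of a write carries information. We show that it must nevertheless usually depend on a constant fraction of the recent variance. Otherwise the unseen trades leave the inventory too uncertain. We then join these dependencies into one chain. Appendix F gives the proof.

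Every run has depth at least 1, so Theorems 3–7 yield the table of §1.

**Corollary 8.** *Consider $T\le2^\lambda$ independent orders from one symmetric distribution. Allow $d$ declared objects per transaction, where $c\lambda^4\le d\le\lambda^{O(1)}$ for a sufficiently large constant $c$. Up to factors $\lambda^{O(1)}$, the least expected depth of a secure contract is $1+\mathbb EV_2$ with drawn routes and a multi-version engine. On the other three platforms it is $1+\mathbb EV_1$.*

*In particular, if all orders have size $W/k$, with $k\ge1$ and $T\ge k^2$, the optimal speed-ups are $k^2$ and $k$, respectively, up to the same factors.*

For $T=\lceil k^2\rceil$ we can take $\lambda=O(\log k)$, so the gap between the platforms is $k^{1-o(1)}$.

## 6 Conclusion

In our model, the fee and the liquidity of an AMM determine its parallelism on symmetric order flows, up to polylogarithmic factors. Trader-chosen routes give a linear law, however the contract is designed. Drawn routes together with multi-version execution square the attainable speed-up, and with short access lists neither feature does so alone.

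The logarithmic factors of the ladder contract are too large for it to be useful at present-day parameters. Reducing them remains open. So do incorporating token custody and analyzing traders who time their orders around changes of the quote.

## References

1. H. Chen, A. Vaisman, I. Eyal. SAMM: Sharded Automated Market Maker. AFT 2026. arXiv:2406.05568.
2. G. Ramseyer, A. Goel, D. Mazières. SPEEDEX: A Scalable, Parallelizable, and Economically Efficient Decentralized EXchange. NSDI 2023.
3. J. M. Aanes, J. B. Gravgaard, P. B. Miltersen, K. Nielsen, M. Pourpouneh. Automated Market Makers for Cross-chain DeFi and Sharded Blockchains. arXiv:2309.14290.
4. R. Frongillo, B. Waggoner. Bounded-Loss Private Prediction Markets. NeurIPS 2018.
5. J. Faleiro, D. Abadi. Rethinking Serializable Multiversion Concurrency Control. VLDB 2015.
6. R. Gelashvili et al. Block-STM: Scaling Blockchain Execution by Turning Ordering Curse to a Performance Blessing. PPoPP 2023.
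7. P. Garamvölgyi, Y. Liu, D. Zhou, F. Long, M. Wu. Utilizing Parallelism in Smart Contracts on Decentralized Blockchains by Taming Application-Inherent Conflicts. ICSE 2022.
8. G. Mitenkov et al. Deferred Objects to Enhance Smart Contract Programming with Optimistic Parallel Execution. arXiv:2405.06117.
9. H. Attiya et al. Laws of Order: Expensive Synchronization in Concurrent Algorithms Cannot Be Eliminated. POPL 2011.
10. A. Clements et al. The Scalable Commutativity Rule: Designing Scalable Software for Multicore Processors. SOSP 2013.
11. Z. Liu, B. Radunović, M. Vojnović. Continuous Distributed Counting for Non-monotonic Streams. PODS 2012.
12. T. Magrino, J. Liu, N. Foster, J. Gehrke, A. Myers. Efficient, Consistent Distributed Computation with Predictive Treaties. EuroSys 2019.
13. P. O'Neil. The Escrow Transactional Method. ACM Transactions on Database Systems, 1986.
14. P.-C. Yew, N.-F. Tzeng, D. Lawrie. Distributing Hot-Spot Addressing in Large-Scale Multiprocessors. IEEE Transactions on Computers, 1987.
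15. W. Pugh. Skip Lists: A Probabilistic Alternative to Balanced Trees. Communications of the ACM, 1990.
16. W. Kautz, R. Singleton. Nonrandom Binary Superimposed Codes. IEEE Transactions on Information Theory, 1964.
17. C.-G. Esseen. On the Concentration Function of a Sum of Independent Random Variables. Z. Wahrscheinlichkeitstheorie verw. Gebiete 9, 1968.

## A Proof of Theorem 3

**Security.** Deposits of round $\rho-1$ do not change during round $\rho$. By induction up the tree, a certificate for round $\rho$ equals their sum over the node's subtree. So $x-\hat y$ consists of the buffer and the deposits of the last two rounds of each class. In every run,
$$|x-\hat y|\le\frac\varepsilon2+\sum_{j=1}^\lambda 2\cdot n_j\cdot32\lambda\cdot u2^{-j}\le\varepsilon .$$
Proposition 2 gives security.

**Typical routes.** Call a transaction *honest* if it samples its route. For each class $j\ge1$, draw in advance an infinite sequence of uniform nodes, and let the honest transactions of the class use them in turn. Write $n=n_j$. A *window* is a stretch of $16\lambda n$ consecutive entries that starts among the first $2^\lambda$. Consider three properties of a window.

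1. For every leaf, it contains as a subsequence the path from that leaf to the root, followed by $\lambda$ more copies of the root.
2. No node appears more than $32\lambda$ times.
3. It has no subsequence of length $\ell=400\lambda$ in which consecutive nodes are equal or adjacent.

A pattern in (1) has length at most $2\lambda$, and each entry advances a greedy match with probability $1/n$. Both (1) and (2) thus concern binomial variables with mean $16\lambda$. By Chernoff bounds, each fails with probability at most $ne^{-5\lambda}$. Property (3) fails with probability at most
$$\binom{16\lambda n}{\ell}\left(\frac4n\right)^{\ell-1}\le n\left(\frac{64e\lambda}{\ell}\right)^{\ell}\le ne^{-5\lambda}.$$
So all windows of all classes have these properties, except with probability $3\lambda4^\lambda e^{-5\lambda}\le2^{-\lambda}$. The exception adds at most 1 to the expected depth, and we exclude it below.

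Suppose a round contained more than $16\lambda n$ honest transactions. A node is certified by the first visit to it after its children are. By (1), the round would therefore have ended within its first $16\lambda n$ honest transactions. Hence the honest transactions of each round lie in one window.

**Escalations.** Let $K$ be their number. Each emptying of the buffer uses orders with $\sum a_t\ge\varepsilon/(2W)$, so there are $O(V_1)$ of them. By (2), the visits to a node that exceed the limit in a round number at most its dishonest visits in that round. So step 1 escalates at most $A$ times.

Each escalation in step 3 uses $\lambda$ visits to a root. An honest order of class $j$ visits the root with probability $1/n_j\le2^{1-j}$. This is at most $4Wa_t/u$ for $j<\lambda$, and these probabilities sum to at most 2 over class $\lambda$. With Proposition 2, the expected number of escalations on typical routes is $O(\lambda\,\mathbb EV_1+\mathbb EA+1)$.

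**Depth.** Cut the run at escalations and dishonest transactions, leaving at most $K+A+1$ pieces. Within a piece, a chain stays in one class. For a class $j\ge1$ it also stays in one round, and it moves between equal or adjacent nodes. By (3) it is shorter than $400\lambda$. The whole run has at most $2WV_1/u=O(\lambda^2V_1)$ orders of class 0. Thus
$$D_{\rm lock}=O\big(\lambda(K+A+1)+\lambda^2V_1\big),$$
and the theorem follows. ∎

## B Proof of Theorem 4

**Good routes.** Call the sequence of routes *good* if the following hold.

1. No tier or rank equals $H$, and the identifiers are distinct.
2. Among the transactions of tiers $j$ and $j+1$, no $b-2$ consecutive ones have tier $j$. Among those of types $(j,i)$ and $(j,i+1)$, no $b-2$ consecutive ones have rank $i$. This holds for all $i,j<H$.
3. For all transactions $s'\le s$ of one type, some index lies in both their masks and in none of the masks of the next $b-1$ transactions of that type after $s$.

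Condition (1) fails with probability at most $2T2^{-H}+T^22^{-3\lambda-3}\le2^{-\lambda}/4$. In (2), each further transaction of the subsequence has the lower value with probability at most $2/3$. So (2) fails with probability at most $2T(2/3)^{b-3}\le2^{-\lambda}/8$.

Given the types, an index works for a pair in (3) with probability at least $b^{-2}(1-1/b)^{b-1}\ge1/(eb^2)$. So (3) fails with probability at most $T^2e^{-3\lambda-3}\le2^{-\lambda}/8$.

The routes are therefore good with probability at least $1-2^{-\lambda}$, whatever the orders. Other route sequences add at most 1 to the expected depth. The following arguments about the contract's operation assume good routes.

**Reading a mailbox.** A reader can recover the last $b$ records in order, or all records if there are fewer. Suppose it has found the last $h<b$ records. It discards the objects named by their masks.

If there is no further record, all remaining objects are empty. Otherwise, let $s$ be the next most recent one. By (3), record $s$ appears in a remaining object. It also fills every remaining object of its own mask. No earlier record $s'$ has this property, because by (3) the record $s$ overwrote it in a remaining object. This identifies $s$.

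**Computing totals.** Let $t^-$ and $t$ be consecutive transactions of type $(j,i)$ whose records are correct. If $i=0$, then $S(t)=z_t$. Otherwise, the children of $t$ are the transactions of type $(j,i-1)$ between $t^-$ and $t$. By (2) there are at most $b-3$ of them.

Hence the last entry in the list of $t^-$ also appears in the list of $t$, and the children are exactly the entries after it. If $t^-$ does not exist or its list is empty, the children are all entries in the list of $t$. In each case the records determine $S(t)$.

A reader of a mailbox thus obtains the totals of its last $b-1$ transactions, or of all of them if there are fewer. By induction on time, every posted record is correct.

**Auditing.** Call a transaction an *orphan* while it has no parent. Every transaction belongs to the tree of exactly one orphan. So $X_j$ is the sum of the totals of the orphans of tier $j$.

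By (2), at most $b-3$ orphans have type $(j,i)$. They are the transactions of that type that follow the last entry in the list of the latest record of type $(j,i+1)$. If there is no such entry, all transactions of type $(j,i)$ are orphans. An auditor can therefore identify the orphans and compute $X_j$ exactly.

**Security.** Initially and after each audit of tier $j$, we have $|X_j-Y_j|\le w_j$. By (2), fewer than $b$ transactions of tier $j$ have arrived since the latest such moment. At all times, then,
$$|x-\hat y|\le\sum_j|X_j-Y_j|\le\sum_j(w_j+b\theta_j)=2\sum_jw_j<\varepsilon .$$
By Proposition 2 the run is faithful.

**Escalations.** We repeatedly use $\sum_j\pi_jW^2/w_j^2=O(1)$. An order with $|q_t|>\theta_j$ has $a_t\ge\theta_j/W$. So the expected number of escalations in step 1 is at most
$$\sum_j\pi_j(W/\theta_j)^2\,\mathbb EV_2=O(\lambda^2\,\mathbb EV_2).$$

For step 3, fix $j$ and let $\tau_0=0$. Let $\tau_{h+1}$ be the first transaction $t>\tau_h$ of tier $j+1$ with $|X_j(t)-X_j(\tau_h)|>w_j$. These stopping times are defined for all routes. On good routes they are exactly the times at which $Y_j$ changes. Put
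$$Z_j(t)=\sum_{s\le t}q_s\mathbf 1\{|q_s|\le\theta_j\},\qquad M_j=X_j-\pi_jZ_j .$$
Each order is fixed before its route is drawn. So $M_j$ is a martingale, and $\mathbb EM_j(T)^2\le\pi_jW^2\,\mathbb EV_2$.

Since $X_j=M_j+\pi_jZ_j$, each completed interval $(\tau_h,\tau_{h+1}]$ falls into at least one of three cases.

- *$M_j$ changes by more than $w_j/2$.* Martingale increments between stopping times are orthogonal. So the expected number of such intervals is at most $4\pi_jW^2\,\mathbb EV_2/w_j^2$.
- *The inventory changes by more than $w_j/(4\pi_j)$.* This threshold equals $\varepsilon2^j/(8(j+1)^2)\ge\varepsilon/18$, so there are at most $N$ such intervals.
- *The orders larger than $\theta_j$ have total size above $w_j/(4\pi_j)$.* Then $\sum a_t^2\ge\min\{1,\theta_jw_j/(4\pi_jW^2)\}$ on the interval. There are at most $V_2(1+4b\pi_jW^2/w_j^2)$ such intervals.

Summing over $j<H$ gives $O(\lambda\,\mathbb EV_2+\lambda\,\mathbb EN)$ expected escalations in step 3. The quote at most doubles the total.

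**Depth.** Between escalations, every dependency leads to a lexicographically larger type. With $K$ escalations we get $D_{\rm mv}\le(K+1)(H^2+1)$, which proves the first bound.

**Balanced flows.** It remains to show $\mathbb EN=O(V_2)$. At most $V_2$ disjoint intervals contain an order larger than $W$. Let $Z$ be the running sum of the other orders. It is a martingale with $\mathbb EZ(T)^2\le W^2V_2$.

Mark time 0, and then mark each time at which $Z$ first differs by at least $\varepsilon/36$ from its value at the previous mark. By orthogonality, the expected number of marks after time 0 is at most $(36W/\varepsilon)^2V_2$. Every interval on which $Z$ changes by at least $\varepsilon/18$ contains such a mark. ∎

## C Proof of Theorem 5

Call a set of transactions *closed* if it contains everything its members depend on in the multi-version engine. Execute a closed set alone, in the original order. By induction, each member reads the same values as before. An escalating member sees the same entire state, since all earlier transactions are present. So all payments in the set are unchanged.

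Let the *level* of a transaction be the length of the longest chain ending in it. Fix a level, with members $t_1<\dots<t_h$. Form two closed sets that both contain $t_h$ and all lower levels. To the first add the buys among $t_1,\dots,t_{h-1}$, and to the second add the sells.

Transaction $t_h$ has the same payment in both executions. The inventories before it differ by $\sum_{i<h}|q_{t_i}|$. By security and Lemma 1, this sum is at most $W$. Each of the $D_{\rm mv}$ levels therefore contributes at most 2 to $V_1$. ∎

## D Cones

The remaining proofs share one tool. Fix a window of consecutive transactions and the state before it. The *virtual run* executes the window but ignores requests to escalate. If the virtual run has no request, it is the real run. If it has one, the real run escalates in the window.

The *cone* of a transaction $t$ in the window is found by a backward scan. Start with the cone $\{t\}$, and let $O$ be the read set of $t$. For $s=t-1,t-2,\dots$, down to the start of the window, let $s$ *join* if its write set meets $O$. If it joins, remove its write set from $O$ and then add its read set.

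The cone and the state before the window determine the virtual payment of $t$ and whether $t$ requests to escalate. If nothing in the window escalates up to and including $t$, a chain of multi-version dependencies leads from every other member of the cone to $t$.

## E Proof of Theorem 6

Let $g=\mathbb Ea_1$ and $n=T/\mathbb ED_{\rm lock}$. Set
$$h=\lambda+7,\qquad\beta=\frac1{30h},\qquad\ell=1+\left\lceil\frac{20}{\beta g}\right\rceil=O(\lambda/g).$$
If $T<\ell$, then $\mathbb EV_1=O(\lambda)$ and $D_{\rm lock}\ge1$ suffices. Otherwise we show that $\gamma=2d\ell/n$ exceeds $1/2$. This gives $\mathbb ED_{\rm lock}>T/(4d\ell)$, as required. Suppose instead that $\gamma\le1/2$.

Under locking, the writers of an object form a chain. So a random transaction declares a write to a given object with probability at most $1/n$. A random buy or a random sell does so with probability at most $2/n$.

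Escalations also form a chain. Among $\lfloor T/\ell\rfloor$ disjoint windows of length $\ell$, one therefore contains an escalation with probability at most $2\ell/n\le1/2$. Fix this window, and end the run with it.

**Coupling.** We construct runs $\mathcal R$ and $\mathcal R'$ that agree before the window. Each position in the window is filled independently:

- With probability $1/2$, both runs get the same random buy, including its route.
- With probability $1/2-\beta$, both get the same random sell.
- With probability $\beta$, the position is *switched*. Then $\mathcal R$ gets a random sell and $\mathcal R'$ gets an independent random buy.

Run $\mathcal R$ has the original distribution, and both runs have correctly drawn routes. Given $\mathcal R'$, each position is switched with probability at most $2\beta$, and its sell is then a fresh sample.

Let $t^*$ be the first transaction that requests to escalate in the virtual run of $\mathcal R'$. If there is none, let $t^*$ be the last transaction. Consider five events.

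1. *One of the runs is not faithful.* By security, this has probability at most $0.2$.
2. *$\mathcal R$ escalates in the window.* This has probability at most $0.5$.
3. *Some cone in $\mathcal R'$ has more than $h$ members.* When a scan has found $i$ members, the next transaction joins with probability at most $2id/n$. Take a union bound over $t$ and the first $h$ joining positions. The probability is at most $\ell\binom{\ell}{h}h!\,(2d/n)^h\le\ell\gamma^h\le2^{-7}$.
4. *The cone of $t^*$ in $\mathcal R'$ has at most $h$ members, and either a member is switched or a switched sell declares a write to an object that a member reads.* Given $\mathcal R'$, the probability is at most $2\beta h+\ell\cdot2\beta\cdot2hd/n\le3\beta h=0.1$.
5. *The two inventories before the last transaction differ by at most $W$.* Sum the values $a_s$ of the switched buys before the last position. This sum has mean $\mu=\beta(\ell-1)g\ge20$ and variance at most $\mu$. The event forces it to be at most 1. By Chebyshev's inequality, the probability is at most $\mu/(\mu-1)^2<0.06$.

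These bounds sum to less than 1, so some outcome avoids all five events. By (3) and (4), $t^*$ then has the same cone, with the same transactions, in both runs. By (2) it does not request to escalate in $\mathcal R$, so it does not in $\mathcal R'$ either.

By the choice of $t^*$, it is the last transaction, and neither run escalates in the window. It thus makes the same payment for the same order at two inventories more than $W$ apart. Both runs are faithful, which contradicts Lemma 1. ∎

## F Proof of Theorem 7

We use Esseen's inequality [17]. There is an absolute constant $c$ with the following property. If $\xi_i$ are finitely many independent real random variables, $\xi_i'$ are independent copies, and $J$ is a closed interval of length $W$, then
$$\Pr\Big[\sum_i\xi_i\in J\Big]\le c\Big(\sum_i\mathbb E\min\{1,(\xi_i-\xi_i')^2/W^2\}\Big)^{-1/2}.$$

Give transaction $s$ the *weight* $a_s^2$. Weights are fixed, since the flow is balanced. For $U\ge1$, let $I(t,U)$ be the shortest interval that ends at $t-1$ and has weight at least $U$, if one exists. Its weight is at most $U+1$.

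Call $t$ *$U$-bad* if this interval exists and three conditions hold. No transaction in the window $I(t,U)\cup\{t\}$ escalates. The payment of $t$ is faithful. And the members of the cone of $t$ in $I(t,U)$ have weight below $U/16$.

**Lemma 9.** *The probability that $t$ is $U$-bad is $O(U^{-1/2})$.*

*Proof.* Condition on the run before the window and on transaction $t$. Perform the scan, revealing for each $s$ only whether it joins and, if it does, its order and route. Let $\alpha_s$ be the probability that $s$ joins, given the earlier steps of the scan.

The sum $\sum_sa_s^2(\mathbf 1\{s\text{ joins}\}-\alpha_s)$ is a martingale in scan order, with variance at most $U+1$. So it is at least $-U/16$, except with probability $O(1/U)$.

Fix an outcome of the scan in which this bound holds and the joining weight is below $U/16$. Then $\sum_sa_s^2\alpha_s<U/8$, so the positions with $\alpha_s>1/4$ have weight below $U/2$. The positions that did not join and have $\alpha_s\le1/4$ therefore have weight at least $7U/16$.

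Given this outcome, the transactions that did not join are independent. Each is conditioned only on its write set missing a fixed set of objects. If $\alpha_s\le1/4$, each sign of $q_s$ still has probability at least $1/4$. So $s$ contributes at least $3a_s^2/8$ to the sum in Esseen's inequality.

The virtual payment of $t$ is fixed by the outcome. By Lemma 1, it is faithful only if $x_{t-1}$ lies in a fixed interval of length $W$. By Esseen's inequality this has probability $O(U^{-1/2})$. When $t$ is $U$-bad, its real and virtual payments coincide, and the lemma follows. ∎

Call $t$ *bad* if it is $U$-bad for some $U\in\{U_0,2U_0,4U_0,\dots\}$, and *good* otherwise. By Lemma 9, we can choose an absolute constant $U_0$ so that each transaction is bad with probability at most $1/640$. By Markov's inequality and security, with probability at least $4/5$ the run is faithful and the bad transactions have weight at most $V_2/64$. Fix such a run.

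An *ancestor* of $t$ is an earlier transaction from which a dependency chain leads to $t$. Let $t_1$ be the last good transaction, and let $t_{i+1}$ be the latest good ancestor of $t_i$. Stop at the first $t_h$ that has no good ancestor, and set $t_{h+1}=0$. Then $D_{\rm mv}\ge h$.

Consider the *gap* of transactions strictly between $t_{i+1}$ and $t_i$, and let $\omega$ be its weight. Every ancestor of $t_i$ in the gap is bad. We claim that if $\omega\ge U_0$, the bad transactions in the gap have weight at least $\omega/32$.

If $t_i$ escalates, the whole gap consists of its ancestors, and the claim holds. Suppose it does not. The gap contains no escalation, because an escalating transaction is good and is an ancestor of $t_i$. Take the largest $U\le\omega$ in our list. Then $I(t_i,U)$ lies in the gap and $U>\omega/2$. Since $t_i$ is good and its payment is faithful, its cone has weight at least $U/16$ in this interval. These transactions are ancestors of $t_i$, which proves the claim.

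All transactions after $t_1$ are bad. Adding up their weight, the weights of the gaps, and the weights of $t_1,\dots,t_h$, we obtain
$$V_2\le h(U_0+1)+32\cdot\frac{V_2}{64}.$$
Hence $D_{\rm mv}\ge h\ge V_2/(2U_0+2)$. ∎
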